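\documentclass[11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,hyperref}

\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}

\title{A sharp smoothness threshold for reducing spectrally bounded\\ networks of fixed depth to shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a deep neural network can be replaced by a shallow one of polynomial size. The networks considered have fixed depth, weights of bounded spectral norm, and arbitrary widths and input dimension. The activation is Lipschitz, twice continuously differentiable and not affine, and errors are measured uniformly on the Euclidean unit ball. We prove that one hidden layer with $\mathrm{poly}(1/\epsilon)$ neurons approximates every such network within $\epsilon$ if and only if the derivatives of the activation satisfy a uniform Gevrey bound of order $3/2$. Sufficiency extends to the mean output of networks with additive noise. Necessity holds already for two hidden layers, and against sums of arbitrary continuous ridge functions. For deterministic networks whose activation has Gevrey order less than $3/2$, which includes tanh, softplus and GELU, the worst-case number of neurons is $\epsilon^{-2+o(1)}$. The depth and the norm bound do not affect this exponent. The upper bounds follow from a splitting of the composition operator of each layer, in the spirit of the Mori-Zwanzig formalism, into a streaming term and memory terms that involve few neurons at a time.
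\end{abstract}

\end{frontmatter}

\section{Introduction}

A deep neural network is a discrete dynamical system, and its output results from applying one composition operator per layer to a linear observable. Venturi and Li \cite{VL} used this fact to derive a Mori-Zwanzig (MZ) equation for the network, and proposed to turn deep networks into shallow ones by approximating its memory term. They showed that the memory is small when the weights are small, and that it decays when the layers are perturbed by sufficiently strong noise. How to approximate it in general was left open. Underlying this program is a quantitative question: if the weights are bounded but not small, and no noise is required, how many neurons does a single hidden layer need in order to reproduce a deep network?

When the weights may grow with the input dimension, the answer can be exponential in the dimension \cite{ES,Daniely}. Safran, Eldan and Shamir \cite{SES} asked what remains of such separations for targets with a bounded Lipschitz constant. For two hidden layers with $\ell^1$-bounded weights and Lipschitz activations, L. Venturi, Jelassi, Ozuch and Bruna \cite{VJOB} proved that $\exp(O(\epsilon^{-3}\log(p/\epsilon)))$ neurons give accuracy $\epsilon$, where $p$ is the width of the first layer. Networks with $\ell^1$-bounded weights and certain entire activations lie in a reproducing kernel Hilbert space \cite{ZLJ}. For the logistic sigmoid, which has poles, the embeddings in \cite{SSS,GKKT} are approximate, and their dependence on $\epsilon$ worsens with the weights and the depth. Spectral norms alone control the sample complexity of some smooth networks \cite{VSS,MS}. Analytic networks can also be compressed, at the same depth, to a polylogarithmic width whose exponent depends on the input dimension \cite{WWZ}.

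In this paper we answer the question for networks of fixed depth with bounded spectral norms, uniformly on the unit ball and with no dependence on the widths or the input dimension. The activation $\varphi$ is Lipschitz, $C^2$ and not affine. We prove that polynomially many neurons suffice {\em if and only if} $\sup|\varphi^{(p)}|\le \Gamma^p(p!)^{3/2}$ for some $\Gamma$ and all $p\ge1$ (Theorem \ref{thm:iff}). Thus analyticity is not needed, while infinite differentiability is not enough. If $3/2$ can be replaced by a smaller number, then for deterministic networks $\epsilon^{-2-o(1)}$ neurons suffice and $c\,\epsilon^{-2}$ are necessary (Theorem \ref{thm:two}). In particular, a spectrally bounded tanh network of any fixed depth can be flattened with the same exponent that is needed to compress a network that is already shallow. The constants depend on the depth and on the norm bound, and we make no attempt to optimize them.

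The method is to linearize each neuron and to expand the layer in the sets of neurons that remain nonlinear. This is an anchored decomposition \cite{KSWW}, and balancing factorials against summable products is familiar from quasi-Monte Carlo theory \cite{KSS}. We also borrow the tensor estimate behind the spectral norm bounds of \cite{VSS}, greedy rank-one approximation of tensors \cite{VKKV}, and Maurey's sampling argument as used by Barron \cite{Barron}. The lower bound combines the inner-product targets and rotational symmetry of \cite{Daniely} with a comparison of rank and operator norm of the kind used in communication complexity \cite{Forster}.

The remaining sections are arranged as follows. Section \ref{sec:model} defines the networks, and section \ref{sec:expansion} expands their composition operators. In section \ref{sec:poly} we obtain shallow networks of polynomial size, and in section \ref{sec:two} we find the optimal exponent below the threshold. Section \ref{sec:lower} shows that the threshold is necessary, and section \ref{sec:summary} collects the conclusions. Three Fourier estimates are proved in \ref{app:fourier}.

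\section{Spectrally bounded neural networks}
\label{sec:model}

Throughout the paper, $\varphi:\R\to\R$ is Lipschitz, of class $C^2$, and not affine. As in \cite{VL}, a network with $L$ hidden layers and its output are defined by
\begin{equation}
X_{n+1}=\varphi(W_nX_n+b_n)+\xi_n\quad (n=0,\ldots,L-1),\qquad q(x)=\alpha\cdot\E[X_L\,|\,X_0=x].
\label{net}
\end{equation}
The activation acts on each coordinate, and $(\xi_0,\ldots,\xi_{L-1})$ is integrable and independent of the input. The network is {\em deterministic} if all $\xi_n$ vanish. For a fixed $B\ge1$ we require
\begin{equation}
\|W_n\|\le B,\qquad |\alpha|\le B.
\label{bound}
\end{equation}
Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm of a vector or the Hilbert-Schmidt norm of a tensor. The biases, the widths and the input dimension are arbitrary. We write $\B_R$ for the closed Euclidean ball of radius $R$ about the origin. Inputs lie in $\B_1$; any other fixed radius can be absorbed in $B$.

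A {\em shallow network} with $n$ neurons is a function
\begin{equation}
c_0+\sum_{i=1}^n c_i\,\varphi(w_i\cdot x+\theta_i),
\label{shallow}
\end{equation}
with no restriction on the parameters. Let $N_{L,B}(\epsilon)$ be the least $n\ge1$ such that every deterministic network satisfying \eqref{bound}, with at most $L$ hidden layers, is uniformly within $\epsilon$ on $\B_1$ of some function \eqref{shallow}. It is infinite if there is no such $n$. We define $N^{\rm noise}_{L,B}$ in the same way, with noise allowed in \eqref{net}. We define $N^{\rm ridge}_{L,B}$ for deterministic networks by letting each summand in \eqref{shallow} be an arbitrary continuous function of $w_i\cdot x$. Clearly
\begin{equation}
N^{\rm ridge}_{L,B}(\epsilon)\le N_{L,B}(\epsilon)\le N^{\rm noise}_{L,B}(\epsilon).
\label{chain}
\end{equation}
We say that $\varphi$ is {\em Gevrey of order $s\ge1$} if it is smooth and, for some $\Gamma\ge1$,
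\begin{equation}
\sup_{t\in\R}|\varphi^{(p)}(t)|\le\Gamma^p(p!)^s\qquad\text{for all } p\ge1.
\label{gevrey}
\end{equation}

\medskip\noindent
{\em An example:} The derivatives of tanh, the logistic sigmoid, softplus, SiLU and GELU are bounded and holomorphic in a strip. By Cauchy's estimate these activations are Gevrey of order one. For $a>0$, the smooth sigmoid
\begin{equation}
\varphi(t)=\exp(-t^{-a})\quad (t>0),\qquad \varphi(t)=0\quad(t\le0)
\label{frechet}
\end{equation}
is Gevrey of order $1+1/a$, by Cauchy's estimate on discs of radius proportional to $t$. It has no smaller order, since by Taylor's formula a Gevrey function of order $s>1$ that is flat at zero is $O(\exp(-c\,t^{-1/(s-1)}))$.

\section{Expansion of the composition operator}
\label{sec:expansion}

In sections \ref{sec:expansion}--\ref{sec:two} and in the appendix we assume \eqref{gevrey} with $1<s\le3/2$. Excluding $s=1$ costs nothing, because the order can always be increased. Constants never depend on the widths, the input dimension or the particular network. Put
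\[
\Gamma_1=2^s\Gamma,\qquad C_0=2\Gamma_1^2,\qquad G=2BC_0.
\]
We call a smooth function $g:\R\to\R$ a {\em profile} if $|g^{(p)}(t)|\le\Gamma_1^p(p!)^s(1+|t|)$ for all $p\ge0$ and all $t$.

Consider a deterministic network, and measure each pre-activation from the value $\bar h_j$ that it takes at $x=0$. In these coordinates a layer acts by
\[
F(y)=W\big(\varphi_j(y_j)\big)_j,\qquad \varphi_j(t)=\varphi(\bar h_j+t)-\varphi(\bar h_j),\qquad \|W\|\le B,
\]
where $W$ is the next weight matrix, or $\alpha^T$ for the last layer. Let $\G f=f\circ F$ be the composition operator. Proceeding from the output toward the input, we have
\begin{equation}
q_0(y)=y\quad(y\in\R),\qquad q_{\ell+1}=\G q_\ell,\qquad q(x)-q(0)=q_L(W_0x).
\label{recursion}
\end{equation}
The map $F$ changes with $\ell$, but we omit this index. Next, write
\begin{equation}
\varphi_j(t)=d_jt+\psi_j(t),\qquad d_j=\varphi_j'(0),\qquad \psi_j=C_0g_j.
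\label{split}
\end{equation}
Then $|d_j|\le\Gamma$, and $g_j$ is a profile with $|g_j(t)|\le t^2$. Let $D=\mathrm{diag}(d_j)$. For a set $S$ of neurons and $t\in[0,1]^S$, define the partially linearized layer
\[
F_t(y)=W\Big(Dy+\sum_{j\in S}t_j\psi_j(y_j)e_j\Big).
\]
Each coordinate in the parentheses lies between $d_jy_j$ and $\varphi_j(y_j)$, so $|F_t(y)|\le B\Gamma|y|$.

\begin{lemma}
\label{lem:expansion}
For every smooth function $f$, scalar or tensor valued, $\G f=\sum_{n\ge0}\M_nf$, where
\begin{equation}
\M_nf(y)=\sum_{|S|=n}\ \prod_{j\in S}\psi_j(y_j)\int_{[0,1]^S}\nabla^nf(F_t(y))\big[(We_j)_{j\in S}\big]\,dt.
\label{Mn}
\end{equation}
\end{lemma}
\begin{proof}
Fix $y$ and regard $f(F_t(y))$ as a function of all the variables $t_j$. Let $\P_j$ be the projection that sets $t_j=0$, and let $\Q_j=I-\P_j$. Expand $I=\prod_j(\P_j+\Q_j)$, evaluate at $t=(1,\ldots,1)$, and write each $\Q_j$ as the integral of $\partial/\partial t_j$.
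\end{proof}

\noindent
{\bf Remark:} By analogy with the MZ equation we call $\M_0f(y)=f(WDy)$ the streaming term, and $\M_nf$ with $n\ge1$ the memory terms. The projections $\P_j$ are not the $L^2$-orthogonal ones of \cite{VL}. Formula \eqref{Mn} shows where the number $3/2$ comes from. On a ball, the products of the $\psi_j$ have total absolute value at most $C^n/n!$. Moreover, each set $S$ accounts for $n!$ equal entries of the symmetric tensor $\nabla^n(f\circ W)$, which gains a factor $(n!)^{-1/2}$ in the Hilbert-Schmidt norm. These two gains compete with the growth $(n!)^s$ of the derivatives.

\section{Shallow networks of polynomial size}
\label{sec:poly}

In this section $s=3/2$. We say that a finite sum $\sum_kc_ke^{\ii k\cdot y}$ has {\em type} $(M,K)$ if $\sum_k|c_k|\le M$ and all its frequencies satisfy $|k|\le K$. The letter $\Lambda$ denotes a positive integer, which will be of order $\log(1/\epsilon)$. We first apply one layer to a single plane wave.

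\begin{lemma}
\label{lem:wave}
For all $A,R\ge1$ there is $A'$ with the following property. If $|k|\le A\Lambda^{3/2}$, then $\exp(\ii\sum_jk_j\varphi_j(y_j))$ is within $e^{-A\Lambda}$ on $\B_R$ of a sum of type $(e^{A'\Lambda},A'\Lambda^{3/2})$.
\end{lemma}
\begin{proof}
For a plane wave the expansion of Lemma \ref{lem:expansion} reads
\[
e^{\ii\sum_jk_j\varphi_j(y_j)}=e^{\ii k\cdot Dy}\sum_SE_S(y),\qquad E_S(y)=\prod_{j\in S}\big(e^{\ii k_j\psi_j(y_j)}-1\big).
\]
We have $|E_S|\le w_Sv_S$, where $w_S=\prod_{j\in S}(|k_j|/\Lambda)$ and $v_S=\prod_{j\in S}(\Lambda|\psi_j(y_j)|)$. On $\B_R$,
\[
\sum_Sw_S^2\le e^{|k|^2/\Lambda^2}\le e^{A^2\Lambda},\qquad \sum_Se^{|S|}v_S\le e^{eC_0R^2\Lambda}.
\]
Let $A_1=A+1+eC_0R^2$. Discarding the sets with $e^{-|S|}w_S<e^{-A_1\Lambda}$ causes an error of at most $e^{-(A+1)\Lambda}$. At most $e^{(A^2+2A_1)\Lambda}$ sets remain, and each has $|S|\le(A_1+A^2)\Lambda$. It therefore suffices to approximate each remaining $E_S$ within $e^{-A_2\Lambda}$, where $A_2=A+1+A^2+2A_1$, by a sum of type $(e^{O(\Lambda)},O(\Lambda^{3/2}))$.

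Let $\tilde\psi_j=C_0\tilde g_j$ be the $2\pi R$-periodic function, equal to $\psi_j$ on $[-R,R]$, that is defined in \ref{app:fourier}. On $\B_R$ we have
\[
E_S=\rho^{-\Lambda}\prod_{j\in S}f_j(y_j),\qquad \rho(y)=\prod_{j\in S}\cos^2\frac{y_j}{2R},\qquad f_j(t)=\big(e^{\ii k_j\tilde\psi_j(t)}-1\big)\cos^{2\Lambda}\frac{t}{2R}.
\]
We approximate the two factors separately.

For $|t|\le\pi R$ we have $|\tilde\psi_j'(t)|\le C|t|$ and $\cos^{2\Lambda-1}(t/2R)\le e^{-c\Lambda t^2}$. Hence, over one period, $\|f_j\|_{L^2}\le C\Lambda^{-1/4}$ and $\|f_j'\|_{L^2}\le C(|k_j|+\Lambda)\Lambda^{-3/4}$. Splitting the Fourier series at $|\omega|=\sqrt\Lambda$ and using the Cauchy-Schwarz inequality gives
\[
\sum_{\omega\in\mathbb Z}|\hat f_j(\omega)|\le C\big(\Lambda^{1/4}\|f_j\|_{L^2}+\Lambda^{-1/4}\|f_j'\|_{L^2}\big)\le C(1+|k_j|/\Lambda)\le Ce^{k_j^2/\Lambda^2}.
\]
The Fourier coefficients of $\cos^{2\Lambda}(t/2R)$ are nonnegative, add up to one, and vanish for $|\omega|>\Lambda$. By Lemma \ref{lem:decay}, it follows that $|\hat f_j(\omega)|\le Ce^{-c|\omega|^{2/3}}$ for $|\omega|>K_j=C(|k_j|+\Lambda)$. Since $|S|=O(\Lambda)$, we have $\sum_{j\in S}K_j^2=O(\Lambda^3)$, and the quantity $Z$ in Lemma \ref{lem:product} is $e^{O(\Lambda)}$. That lemma, with $T=A_3\Lambda$, approximates $\prod_{j\in S}f_j$ within $Ze^{-cA_3\Lambda/2}$ by a sum of the required type.

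On $\B_R$ we have $0\le1-\rho\le|y|^2/4R^2\le1/4$. Thus the $m$-th term of
\[
\rho^{-\Lambda}=\sum_{m\ge0}\binom{\Lambda+m-1}{m}(1-\rho)^m
\]
is at most $2^{\Lambda-m}$. The function $\rho$ has type $(1,\sqrt{|S|})$. Keeping the terms with $m\le A_3\Lambda$ therefore gives a sum of the required type, with error at most $2^{1+\Lambda-A_3\Lambda}$. The two exact factors are bounded by $2^{|S|}$ and $(4/3)^\Lambda$, and neither these bounds nor $Z$ depend on $A_3$. For $A_3$ large, the product of the two approximations is within $e^{-A_2\Lambda}$ of $E_S$.
\end{proof}

The class of sums in Lemma \ref{lem:wave} is reproduced, with a larger constant, by each layer. This allows us to iterate.

\begin{theorem}
\label{thm:poly}
Let $\varphi$ be Gevrey of order $3/2$. For all $L$ and $B$ there is $a=a(\varphi,L,B)$ such that $N^{\rm noise}_{L,B}(\epsilon)\le\epsilon^{-a}$ for $0<\epsilon\le1/2$.
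\end{theorem}
\begin{proof}
We first consider a deterministic network. We claim that for all $\ell$, $A$ and $R$ there is $A'$ such that, for every $\Lambda$, the function $q_\ell$ is within $e^{-A\Lambda}$ on $\B_R$ of a sum of type $(e^{A'\Lambda},A'\Lambda^{3/2})$. For $\ell=0$ take $\delta^{-1}\sin(\delta y)$ with $\delta=e^{-A'\Lambda}$. For the inductive step, approximate $q_\ell$ within $e^{-(A+1)\Lambda}$ on $\B_{B\Gamma R}$ by a sum with constant $A'$. Compose this sum with $F$, and apply Lemma \ref{lem:wave} to each term, with $A+1+BA'$ in place of $A$. This proves the claim.

By \eqref{recursion}, there are $M=e^{O(\Lambda)}$ and $K=O(\Lambda^{3/2})$ such that $q-q(0)$ is within $e^{-\Lambda}$ of the convex set $\mathcal C\subset C(\B_1)$ of real sums of type $(M,K)$. In a noisy network, each realization of the noise only changes the biases and adds a constant to the output. The distance to $\mathcal C$ is convex and continuous. By Jensen's inequality, the same distance bound holds for the mean output.

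Choose $h\in\mathcal C$ within $2e^{-\Lambda}$ of $q-q(0)$. We can write $h(x)=M'\,\E\cos(k\cdot x+\theta)$, with $M'\le M$ and a random pair $(k,\theta)$ such that $|k|\le K$. Draw $n$ independent copies. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT}\footnote{If the functions $h_i$ are $1$-Lipschitz and vanish at zero, the $\sigma_i$ are independent random signs, and $V\subset\R^n$ is bounded, then $\E\sup_{v\in V}|\sum_i\sigma_ih_i(v_i)|\le2\,\E\sup_{v\in V}|\sum_i\sigma_iv_i|$.} give
\[
\E\sup_{x\in\B_1}\Big|h(x)-\frac{M'}n\sum_{i=1}^n\cos(k_i\cdot x+\theta_i)\Big|\le\frac{M(2+4K)}{\sqrt n}.
\]
Hence $n=e^{O(\Lambda)}$ cosines approximate $h$ within $e^{-\Lambda}$. Lemma \ref{lem:neurons} replaces them by $e^{O(\Lambda)}$ neurons, with a further error $e^{-\Lambda}$. Take $\Lambda=\lceil\log(4/\epsilon)\rceil$.
\end{proof}

\section{The optimal number of neurons below the threshold}
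\label{sec:two}

The exponent obtained above grows at every layer, because the plane waves are treated one at a time. In this section $1<s<3/2$. We keep the expansion exact through all the layers and truncate it only once.

\subsection{Cluster functions}

The only {\em cluster function} of level zero is the constant $1$, and its size is zero. If $\zeta$ is a cluster function of level $\ell$, and $F$ is the layer in $q_{\ell+1}=q_\ell\circ F$, then
\begin{equation}
\zeta'(y)=\prod_{a=1}^{l}u_a(y_{j_a})\int_{[0,1]^S}t^\nu\,\zeta(F_t(y))\,dt
\label{cluster}
\end{equation}
is a cluster function of level $\ell+1$ and size $\mathrm{size}(\zeta)+|S|+l$. Here the $u_a$ are profiles, the indices $j_a$ are arbitrary, and $t^\nu$ is a monomial.

Let $f$ be defined on the domain of $q_\ell$, with values in a Euclidean space. We consider finite representations
\begin{equation}
f(y)=\sum_\mu\lambda_\mu\,\zeta_\mu(y)\,c_\mu[y^{\otimes r_\mu}].
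\label{rep}
\end{equation}
Each $\zeta_\mu$ is a cluster function of level $\ell$, and $c_\mu$ is a tensor with $r_\mu\ge0$ input slots and values in the same space as $f$. Put $n_\mu=\mathrm{size}(\zeta_\mu)+r_\mu$. For $\beta\ge2$, the representation is {\em $\beta$-admissible} if
\begin{equation}
0\le\lambda_\mu\le(G^\ell n_\mu)^{n_\mu},\qquad \sum_\mu\lambda_\mu\beta^{n_\mu}|\zeta_\mu(y)|\le1\quad\text{for all } y\in\B_\beta,
\label{admissible}
\end{equation}
where $0^0=1$. Let $\|f\|_\beta$ be the infimum of $(\sum_\mu|c_\mu|^2)^{1/2}$ over such representations. The coefficients are thus square summable, while the cluster functions are absolutely summable at each point. This pairing will produce the exponent $2$. The quantity $\|\cdot\|_\beta$ need not satisfy the triangle inequality, but it obeys the following rules.

\begin{lemma}
\label{lem:rules}
\begin{enumerate}
\item[(a)] If $T$ is a linear map on the space of values, then $\|Tf\|_\beta\le\|T\|\,\|f\|_\beta$.
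\item[(b)] If $\theta_i>0$ and $\sum_i\theta_i\le1$, then $\|\sum_if_i\|_\beta\le\sum_i\theta_i^{-1}\|f_i\|_\beta$.
\item[(c)] Let $\ell\ge1$, and let $f=(f_j)_j$ have tensor-valued components indexed by the coordinates of $y$. If $\sup|h_j^{(p)}|\le\Gamma_1^p(p!)^s$ for all $j$ and $p\ge0$, then
\[
\big\|\big(h_j(y_j)f_j(y)\big)_j\big\|_\beta\le9C_0\beta^3\|f\|_\beta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply $T$ to the coefficients. For (b), multiply the weights of $f_i$ by $\theta_i$, divide its coefficients by $\theta_i$, and concatenate the representations.

For (c), write $h_j(t)=h_j(0)+h_j'(0)t+C_0u_j(t)$. Then $u_j$ is a profile and $|u_j(t)|\le t^2$. Let $c_{\mu,j}$ be the components of $c_\mu$. By (a), the constant part contributes at most $\|f\|_\beta$. For the linear part, replace $\lambda_\mu$ by $\lambda_\mu/\beta$, and replace $c_\mu$ by the tensor with one more slot that defines $(\beta h_j'(0)y_j\,c_{\mu,j}[y^{\otimes r_\mu}])_j$. Its norm is at most $\Gamma_1\beta|c_\mu|$.

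For the remaining part we use one term for each pair $(\mu,j)$. It has cluster function $u_j(y_j)\zeta_\mu(y)$, weight $\lambda_\mu/\beta^3$, and coefficient $C_0\beta^3c_{\mu,j}$ placed in the $j$-th component. This is admissible because $\sum_j|u_j(y_j)|\le\beta^2$ on $\B_\beta$, and the norm of the coefficients is multiplied by $C_0\beta^3$. Combine the three parts by (b) with $\theta_i=1/3$.
\end{proof}

\subsection{Factorial decay of the memory terms}

\begin{proposition}
\label{prop:memory}
For every smooth $f$ on the domain of $q_\ell$, every $n\ge0$ and every $\beta\ge2$,
\begin{equation}
\|\M_nf\|_\beta\le\frac{(G\beta^4)^n}{(n!)^{3/2}}\,\|\nabla^nf\|_{\beta'},\qquad \beta'=2G\beta^3.
\label{memory}
\end{equation}
\end{proposition}
\begin{proof}
Take a $\beta'$-admissible representation \eqref{rep} of $\nabla^nf$. We may assume that each $c_\mu$ is symmetric in its $n$ derivative slots, since symmetrization does not increase the norm. Apply $W^T$ to all $n+r_\mu$ slots, and let $c_{\mu,S}$ be the component of the result whose derivative indices form the set $S$. By symmetry,
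\begin{equation}
\sum_{|S|=n}|c_{\mu,S}|^2\le\frac{B^{2(n+r_\mu)}}{n!}\,|c_\mu|^2.
\label{symmetry}
\end{equation}
Substitute the representation in \eqref{Mn}, and expand $(Dy+\sum_{j\in S}t_j\psi_je_j)^{\otimes r_\mu}$ as a sum over words $J\in(\{0\}\cup S)^{r_\mu}$, where the letter $0$ selects $Dy$. We obtain one term for each triple $(\mu,S,J)$. Its cluster function is
\[
\zeta'(y)=\prod_{j\in S}g_j(y_j)\int_{[0,1]^S}\ \prod_{a:\,J_a\ne0}t_{J_a}g_{J_a}(y_{J_a})\ \zeta_\mu(F_t(y))\,dt,
\]
and it has one input slot for each zero of $J$. Hence its size and its number of input slots add up to $n'=n_\mu+2n$. We give it the weight
\[
\lambda'=\lambda_\mu\,n!\,\beta^{-4n}G^{r_\mu}.
\]
Since $r_\mu\le n_\mu$, we have $\lambda'\le(G^{\ell+1}n')^{n'}$. If $y\in\B_\beta$, then $F_t(y)\in\B_{\beta'}$, and summing over $J$ produces a factor of at most $(1+\beta^2)^{r_\mu}$. As $G\beta(1+\beta^2)\le\beta'$, we find
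\[
\sum_{\mu,S,J}\lambda'\beta^{n'}|\zeta'(y)|\le\frac{n!}{\beta^{2n}}\sum_{|S|=n}\prod_{j\in S}y_j^2\int_{[0,1]^S}\sum_\mu\lambda_\mu(\beta')^{n_\mu}|\zeta_\mu(F_t(y))|\,dt\le\frac{|y|^{2n}}{\beta^{2n}}\le1.
\]
The new representation is therefore $\beta$-admissible.

The coefficient $c'$ of $(\mu,S,J)$ is obtained from $c_{\mu,S}$ by inserting $C_0e_{J_a}$ in each slot with $J_a\ne0$, composing the other slots with $D$, and multiplying by $(C_0\beta^4)^n/(n!\,G^{r_\mu})$. There are $2^{r_\mu}$ possible sets of positions for the zeros of $J$. Once this set is fixed, different words select disjoint slices of $c_{\mu,S}$. Using $\|D\|\le C_0$ and \eqref{symmetry}, we get
\[
\sum_{\mu,S,J}|c'|^2\le\frac{(BC_0\beta^4)^{2n}}{(n!)^3}\sum_\mu\Big(\frac{2B^2C_0^2}{G^2}\Big)^{r_\mu}|c_\mu|^2.
\]
Since $G=2BC_0$, this proves \eqref{memory}.
\end{proof}

To pass to derivatives we will use the inequality
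\begin{equation}
m!\,p_1!\cdots p_m!\le p!\qquad\text{if } p_1+\cdots+p_m=p\ \text{ and all } p_a\ge1.
\label{factorials}
\end{equation}
Indeed, $p!/(p_1!\cdots p_m!)$ counts the ways to distribute $p$ objects into boxes of these sizes, and the first $m$ objects can be placed in distinct boxes in $m!$ ways.

\begin{proposition}
\label{prop:structure}
For every $\ell$ there is $a=a(\Gamma,s,B,\ell)\ge1$ such that
\begin{equation}
\|\nabla^pq_\ell\|_\beta\le e^{\beta^a}\beta^{ap}(p!)^s\qquad\text{for all } p\ge0,\ \beta\ge2.
\label{structure}
\end{equation}
\end{proposition}
\begin{proof}
For $\ell=0$ we have $\|q_0\|_\beta\le\beta$ and $\|\nabla q_0\|_\beta\le1$, so $a=1$ works. Assume \eqref{structure}, and let $\delta=3/2-s>0$. Lemma \ref{lem:expansion}, Lemma \ref{lem:rules}(b) and Proposition \ref{prop:memory} give
\[
\|\G\nabla^mq_\ell\|_\beta\le\sum_{n\ge0}2^{n+1}\frac{(G\beta^4)^n}{(n!)^{3/2}}\,e^{(\beta')^a}(\beta')^{a(n+m)}\big((n+m)!\big)^s.
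\]
Now $(n+m)!\le2^{n+m}n!\,m!$, and $z^n(n!)^{-\delta}\le2^{-n}\exp(\delta(2z)^{1/\delta})$ for $z>0$. Since $\beta\ge2$, every constant is bounded by a power of $\beta$. Hence, for some $a'$,
\begin{equation}
\|\G\nabla^mq_\ell\|_\beta\le e^{\beta^{a'}}\beta^{a'm}(m!)^s\qquad(m\ge0).
\label{composed}
\end{equation}
This settles the case $p=0$. For $p\ge1$, the chain rule gives
\[
\frac{\nabla^pq_{\ell+1}(y)[v^{\otimes p}]}{p!}=\sum_{m=1}^p\ \sum_{p_1+\cdots+p_m=p}\frac1{m!}\sum_{j_1,\ldots,j_m}(\G\nabla^mq_\ell)(y)[We_{j_1},\ldots,We_{j_m}]\prod_{i=1}^m\frac{\varphi_{j_i}^{(p_i)}(y_{j_i})}{p_i!}\,v_{j_i}^{p_i},
\]
where all $p_i\ge1$. There are fewer than $2^p$ tuples $(p_1,\ldots,p_m)$. The tensor associated with one of them is obtained from $\G\nabla^mq_\ell$ in three steps. First, apply $W^T$ in each slot. Second, multiply the $i$-th slot by the functions $\varphi_j^{(p_i)}(y_j)$; after division by $\Gamma_1^{p_i}(p_i!)^s$, these satisfy the hypothesis of Lemma \ref{lem:rules}(c). Third, apply the isometry $e_j\mapsto e_j^{\otimes p_i}$ in the $i$-th slot and symmetrize. By Lemma \ref{lem:rules} and \eqref{composed},
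\[
\|\nabla^pq_{\ell+1}\|_\beta\le e^{\beta^{a'}}\big(36BC_0\Gamma_1\beta^{3+a'}\big)^p\,p!\,\max\,(m!\,p_1!\cdots p_m!)^{s-1}.
\]
Inequality \eqref{factorials} completes the induction.
\end{proof}

\subsection{Flattening a small cluster}

Consider a family of functions on $\B_R$ that is allowed to depend on $\Lambda$. We call it {\em cheap} if for every $A$ there is $A'$ such that, for large $\Lambda$, each member is within $e^{-A\Lambda}$ of a sum of type $(e^{A'\Lambda},A'\Lambda^s)$ with $e^{o(\Lambda)}$ terms. All bounds must be uniform over the family. Cheap functions are bounded by $e^{O(\Lambda)}$. Consequently, products of two cheap functions are cheap, and so are linear combinations of $e^{o(\Lambda)}$ cheap functions with coefficients of size at most $e^{O(\Lambda)}$. A family is also cheap if, for each $A$, it lies within $e^{-A\Lambda}$ of a cheap family.

\begin{lemma}
\label{lem:cheap}
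Fix $R\ge1$ and $\ell$, and let $M=O(\Lambda/\log\Lambda)$. The following families are cheap on $\B_R$:
\begin{enumerate}
\item[(a)] products of at most $M$ factors $u_a(v_a\cdot y)$, with profiles $u_a$ and unit vectors $v_a$;
\item[(b)] cluster functions of level $\ell$ and size at most $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), periodize the profiles and apply Lemmas \ref{lem:decay} and \ref{lem:product} with all $K_a=0$ and $T=O(\Lambda)$. Here $Z\le C^M$, so only the number of terms needs to be checked. For every $\delta>0$, the number of integer vectors with $\sum_a|\omega_a|^{1/s}\le T$ is at most
\[
e^{\delta T}\Big(\sum_{\omega\in\mathbb Z}e^{-\delta|\omega|^{1/s}}\Big)^M.
\]
As $M=o(\Lambda)$ and $\delta$ is arbitrary, this number is $e^{o(\Lambda)}$.

We prove (b) by induction on $\ell$, the case $\ell=0$ being trivial. The product of profiles in \eqref{cluster} is cheap by (a). In the integral, replace $\zeta$ by its approximation on $\B_{B\Gamma R}$. It then suffices to show that the functions
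\[
e^{\ii k\cdot Dy}\prod_{j\in S}J_j(y_j),\qquad J_j(y_j)=\int_0^1t^{\nu_j}e^{\ii tk_j\psi_j(y_j)}\,dt,
\]
are cheap when $|S|\le M$ and $|k|=O(\Lambda^s)$. Let $\tau=\Lambda^{2s/3}$, and split $S$ into the set $S_1$ on which $|k_j|>\tau$ and its complement $S_2$.

We have $|S_1|\le|k|^2/\tau^2=O(\tau)$. For $j\in S_1$, replace $\psi_j$ by $\tilde\psi_j$. The Fourier coefficients of $J_j$ are then bounded by one, and Lemma \ref{lem:decay} bounds them for $|\omega|>K_j=C|k_j|$. Apply Lemma \ref{lem:product} with $T=O(\Lambda)$. The retained frequencies are $O(\Lambda^s)$. Both $Z$ and the number of terms are at most $(C\Lambda^s)^{|S_1|}$, which is $e^{o(\Lambda)}$ because $2s/3<1$. Thus the product over $S_1$ is cheap.

The product over $S_2$ is the integral of $t^\nu\exp(\ii\sum_{j\in S_2}t_jk_j\psi_j)$, and the phase is at most $C_0R^2\tau$ in modulus. Keep the terms of degree less than $M'=\lceil A_1\Lambda/\log\Lambda\rceil$ in the exponential series. For large $\Lambda$, the error is at most
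\[
(eC_0R^2\tau/M')^{M'}\le\exp\big(-\tfrac12(1-2s/3)A_1\Lambda\big).
\]
What remains is a combination of at most $2^{M+M'}=e^{o(\Lambda)}$ monomials in the $g_j(y_j)$, with coefficients at most $(C_0\tau)^{M'}=e^{O(\Lambda)}$. These monomials are cheap by (a). Since $A_1$ is arbitrary, the product over $S_2$ is cheap as well.
\end{proof}

\subsection{The optimal exponent}

\begin{theorem}
\label{thm:two}
Let $\varphi$ be Gevrey of some order less than $3/2$. For all $L\ge1$, $B\ge1$ and $\eta>0$ there are $c=c(\varphi)>0$ and $C=C(\varphi,L,B,\eta)$ such that
\[
c\,\epsilon^{-2}\le N^{\rm ridge}_{L,B}(\epsilon)\le N_{L,B}(\epsilon)\le C\,\epsilon^{-2-\eta}\qquad(0<\epsilon\le1/2).
\]
\end{theorem}
\begin{proof}
For the upper bound let $\Lambda=\lceil\log(4/\epsilon)\rceil$. By monotonicity in $\epsilon$ we may assume that $\Lambda$ is large. Take $a$ from Proposition \ref{prop:structure} for $\ell=L$, and set
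\[
\beta=\Lambda^{1/(2a)},\qquad M=\lceil8a\Lambda/\log\Lambda\rceil.
\]
Then $\beta\ge\max(2,B^2)$, and $q_L$ has a $\beta$-admissible representation with $\sum_\mu|c_\mu|^2\le4e^{2\sqrt\Lambda}$. We need to approximate $q_L$ on $\B_B$. There, by \eqref{admissible}, the terms with $n_\mu>M$ contribute at most $2e^{\sqrt\Lambda}\beta^{-M/2}\le e^{-\Lambda}$, and we discard them.

Consider a remaining tensor $c_\mu$. As long as it has inner product larger than $e^{-\Lambda}$ in modulus with a tensor product of unit vectors, subtract its orthogonal projection on that product. Each step lowers the squared norm by more than $e^{-2\Lambda}$, so there are at most $e^{2\Lambda}|c_\mu|^2$ steps. The final remainder, evaluated at $y^{\otimes r_\mu}$, is at most $e^{-\Lambda}|y|^{r_\mu}$ in modulus. By \eqref{admissible}, all the remainders together contribute at most $e^{-\Lambda}$.

We are left with at most $4e^{2\Lambda+2\sqrt\Lambda}$ functions of the form
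\[
\zeta_\mu(y)\prod_{i=1}^{r_\mu}(v_i\cdot y),\qquad |v_i|=1,\quad n_\mu\le M,
\]
whose coefficients are at most $2e^{\sqrt\Lambda}(G^LM)^M=e^{O(\Lambda)}$. The identity function is a profile, so these functions are cheap by Lemma \ref{lem:cheap}. Hence $q-q(0)=q_L\circ W_0$ is within $3e^{-\Lambda}$ on $\B_1$ of a sum of type $(e^{O(\Lambda)},O(\Lambda^s))$ with $e^{2\Lambda+o(\Lambda)}$ terms. Taking the real part and applying Lemma \ref{lem:neurons} gives the upper bound.

For the lower bound choose $b_*$ with $\varphi''(b_*)\ne0$, and $0<\theta\le1/2$ such that $\varphi''$ has no zero in $[b_*-\theta,b_*+\theta]$. The network
\[
q(x)=\frac1{\sqrt{2m}}\sum_{j=1}^m\big[\varphi(b_*+\theta x_j)+\varphi(b_*-\theta x_j)\big],\qquad x\in\R^m,
\]
satisfies \eqref{bound} with $B=1$, and $|q(x)-q(0)|\ge c/\sqrt m$ whenever $|x|=1$. A function of fewer than $m$ linear forms takes the same value at $0$ and at some unit vector. Its error is therefore at least $c/(2\sqrt m)$.
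\end{proof}

\noindent
{\bf Remark:} The lower bound uses only the number of linear forms that the approximant reads. It therefore applies to the first layer of an approximating network of any depth. The upper bounds count neurons and do not control the coefficients in \eqref{shallow}. If cosine neurons are used instead, the proofs give the same counts with $\sum_{i\ge1}|c_i|\le\epsilon^{-O(1)}$ and $|w_i|=O(\log^{3/2}(1/\epsilon))$.

\section{Necessity of the threshold}
\label{sec:lower}

We now drop assumption \eqref{gevrey}, and show that small shallow approximations force the high frequencies of $\varphi$ to be small. Let $\chi$ be a smooth function supported in $[-1,1]$ with $\sum_{\omega\in\mathbb Z}\chi(\cdot-\omega)=1$. Let $\varphi_{[\omega]}$ be the result of applying the Fourier multiplier $\chi(\cdot-\omega)$ to the tempered distribution $\varphi$. As before, fix $b_*$ with $\varphi''(b_*)\ne0$.

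\begin{proposition}
\label{prop:lower}
There are $C$ and $\omega_0$ depending on $\varphi$, and $c>0$ depending only on $\varphi''(b_*)$, such that
\begin{equation}
\sup|\varphi_{[\omega]}|\le C\epsilon+C\epsilon^{-2}\sqrt{N^{\rm ridge}_{2,1}(\epsilon)}\ e^{-c|\omega|^{2/3}}
\label{lower}
\end{equation}
for all integers $\omega$ with $|\omega|\ge\omega_0$ and all $0<\epsilon\le1/2$.
\end{proposition}
\begin{proof}
Let $m=\lceil|\omega|^{2/3}\rceil$ and $H(t)=\varphi(b_*+t)+\varphi(b_*-t)$. For $x,x'\in\R^m$ define
\[
U(x,x')=\frac1{2\sqrt m}\sum_{j=1}^m\Big[H\Big(\frac{x_j+x_j'}2\Big)-H\Big(\frac{x_j-x_j'}2\Big)\Big].
\]
For each $b\in\R$, the function $\varphi(b+U)$ is a network with two hidden layers and $B=1$. Indeed, its first weight matrix is an isometry from $\R^{2m}$ into $\R^{4m}$, and its second is a unit row vector. Since $|H(t)-H(0)|\le Ct^2$ for $|t|\le1$, we have $|U|\le C/\sqrt m$ on $\B_1$.

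Let $\gamma_m$ be the standard Gaussian measure on $\R^m$, and let $\pi_m$ be $\gamma_m$ conditioned on $|z|^2\le2m$. By Markov's inequality, $\pi_m\le2\gamma_m$. Substitute $(x,x')=(z,z')/(2\sqrt m)$. In what follows $\E$ refers to independent $z,z'$ with law $\pi_m$, for which $(x,x')\in\B_1$.

We first bound the integral operator with kernel $\K(z,z')=e^{-\ii\omega U}$. On $L^2(\gamma_m)$ it is the $m$-th tensor power of an operator on $L^2(\gamma_1)$. By Taylor's formula, the kernel of the latter converges pointwise, as $\omega\to\pm\infty$, to $\exp(\mp\ii\varphi''(b_*)zz'/8)$. By dominated convergence it also converges in Hilbert-Schmidt norm. The limit has Hilbert-Schmidt norm one and is not of rank one, so its operator norm is less than one. Hence, for large $|\omega|$,
\begin{equation}
\|\K\|_{L^2(\pi_m)\to L^2(\pi_m)}\le2e^{-2cm},
\label{opnorm}
\end{equation}
where $c>0$ depends only on $\varphi''(b_*)$.

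Next, let $\Pi$ be the orthogonal projection of $L^2(\pi_m)$ onto polynomials of degree at most $P$, acting in the variable $z$. We have $|\nabla_z\K|\le C|\omega|$ everywhere. Truncating the Hermite expansion of $\K(\cdot,z')$ at degree $P$ therefore gives an error of at most $C|\omega|/\sqrt P$ in $L^2(\gamma_m)$. Since $\pi_m\le2\gamma_m$,
\begin{equation}
\big(\E|\K-\Pi\K|^2\big)^{1/2}\le C|\omega|/\sqrt P.
\label{hermite}
\end{equation}

Let $n=N^{\rm ridge}_{2,1}(\epsilon)$, which we may assume finite. Let $f$ be a sum of $n$ ridge functions that is within $\epsilon$ of $\varphi(b+U)-\varphi(b)$ on $\B_1$. Then $|f|\le C$ there. Consider one summand $h(w\cdot z+w'\cdot z')$. For fixed $z'$ it is invariant under the orthogonal maps that fix $w$, and $\Pi$ commutes with these maps. Its projection is therefore a polynomial in $w\cdot z$ and $|z|^2$. Such polynomials of degree at most $P$ form a space of dimension at most $(P+1)^2$, which does not depend on $z'$.

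It follows that the kernel $\Pi f$ has rank at most $n(P+1)^2$, however large the individual summands are. Its Hilbert-Schmidt norm is at most $C$, so its trace norm is at most $C\sqrt n\,(P+1)$. By \eqref{opnorm} and \eqref{hermite},
\[
|\E[f\K]|\le|\E[(\Pi f)\K]|+|\E[f(\K-\Pi\K)]|\le C\sqrt n\,(P+1)e^{-2cm}+C|\omega|/\sqrt P.
\]
Choose $P=\lceil\omega^2/\epsilon^2\rceil$. We conclude that
\[
\mathcal T\varphi(b)=\E\big[(\varphi(b+U)-\varphi(b))\,e^{-\ii\omega U}\big]
\]
is bounded, uniformly in $b$, by the right side of \eqref{lower}.

Finally, $\mathcal T$ is convolution with a compactly supported measure, and its multiplier is
\[
\vartheta(\kappa)=\E\,e^{\ii(\kappa-\omega)U}-\E\,e^{-\ii\omega U}.
\]
For $|\kappa-\omega|\le1$ and large $|\omega|$, the bound $|U|\le C/\sqrt m$ and \eqref{opnorm} give $|\vartheta(\kappa)|\ge1/2$. The first two derivatives of $\vartheta$ are bounded. Thus $\chi(\cdot-\omega)/\vartheta$ is smooth, is supported in an interval of length two, and has bounded $C^2$ norm. Its inverse Fourier transform therefore has bounded $L^1$ norm. This multiplier maps $\mathcal T\varphi$ to $\varphi_{[\omega]}$, which proves \eqref{lower}.
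\end{proof}

\begin{theorem}
\label{thm:iff}
Let $\varphi$ be Lipschitz, of class $C^2$, and not affine. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The activation $\varphi$ is Gevrey of order $3/2$ in the sense of \eqref{gevrey}.
\item[(ii)] For all $L$ and $B$ there is $a$ such that $N^{\rm noise}_{L,B}(\epsilon)\le\epsilon^{-a}$ for $0<\epsilon\le1/2$.
\item[(iii)] There is $a$ such that $N^{\rm ridge}_{2,1}(\epsilon)\le\epsilon^{-a}$ for $0<\epsilon\le1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:poly} shows that (i) implies (ii), and (ii) implies (iii) by \eqref{chain}. Assume (iii), and put $c'=c/(3+a/2)$. Taking $\epsilon=e^{-c'|\omega|^{2/3}}$ in \eqref{lower} gives $\sup|\varphi_{[\omega]}|\le Ce^{-c'|\omega|^{2/3}}$ for $|\omega|\ge\omega_1$, with $\omega_1$ large enough. The spectrum of $\varphi_{[\omega]}$ lies in $[\omega-1,\omega+1]$. By Bernstein's inequality,
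\[
\sum_{|\omega|\ge\omega_1}\sup|\varphi_{[\omega]}^{(p)}|\le C\sum_{\omega\in\mathbb Z}(|\omega|+1)^pe^{-c'|\omega|^{2/3}}\le C^{p+1}(p!)^{3/2}.
\]
The sum of the remaining $\varphi_{[\omega]}$ has compact spectrum, and its first derivative is bounded because $\varphi'$ is. Its $p$-th derivative is therefore at most $C^p$ for $p\ge1$. Since $\varphi=\sum_\omega\varphi_{[\omega]}$ as distributions, (i) follows.
\end{proof}

\noindent
{\em An example:} All the sigmoids \eqref{frechet} are infinitely differentiable, and none is analytic. They admit reduction to shallow networks of polynomial size exactly when $a\ge2$. For $a>2$ and deterministic networks, the exponent is two.

\medskip\noindent
{\bf Remark:} The strict inequality in Theorem \ref{thm:two} cannot be removed. For $s\ge3/2$ and $0<\sigma\le1$, the function $\varphi(t)=\sum_{\omega\ge1}e^{-\sigma\omega^{1/s}}\cos\omega t$ is Gevrey of order $s$. Since $\varphi''(0)<-1$ and $\varphi''$ has mean zero, we can choose $b_*$ with $\varphi''(b_*)=-1$. The constant $c$ in \eqref{lower} is then absolute. Taking the largest $\omega$ with $e^{-\sigma\omega^{1/s}}\ge4C\epsilon$ gives
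\[
N^{\rm ridge}_{2,1}(\epsilon)\ge\epsilon^6\exp\Big((2c-o(1))\big(\sigma^{-1}\log(1/\epsilon)\big)^{2s/3}\Big)\qquad(\epsilon\to0).
\]
At $s=3/2$ this is a power of $1/\epsilon$ whose exponent is arbitrarily large for small $\sigma$. For $s>3/2$ it exceeds every power.

\section{Summary}
\label{sec:summary}

We studied the reduction of deep networks to one hidden layer, for fixed depth, bounded spectral norms and inputs in the unit ball. Among Lipschitz $C^2$ activations that are not affine, a reduction of polynomial size, uniform in the widths and the input dimension, exists exactly for those that are Gevrey of order $3/2$. This holds with or without additive noise. Below the threshold, the memory terms of each layer decay factorially with the number of neurons they involve, without any smallness assumption on the weights. Deterministic networks of every fixed depth then require $\epsilon^{-2+o(1)}$ shallow neurons in the worst case.

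Several questions remain open. We do not know whether the exponent two persists for the mean output of a noisy network; the proof does not extend directly, because Lemma \ref{lem:rules}(b) does not control averages of many functions. We have not determined the optimal dependence of the constants on the depth and the norm bound. Finally, the results do not address inputs whose norm grows with the dimension.

\appendix

\section{Fourier estimates}
\label{app:fourier}

Fix $R\ge1$ and $s>1$. Choose a Gevrey cutoff function of order $s$ that equals one on $[-R,R]$ and vanishes outside $[-2R,2R]$. For a profile $g$, let $\tilde g$ be the $2\pi R$-periodic function that agrees on $[-\pi R,\pi R]$ with the product of $g$ and the cutoff. By Leibniz's rule, $\sup|\tilde g^{(p)}|\le C^{p+1}(p!)^s$, uniformly over all profiles. We write Fourier series as $f(t)=\sum_{\omega\in\mathbb Z}\hat f(\omega)e^{\ii\omega t/R}$.

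\begin{lemma}
\label{lem:decay}
There are $C,c>0$, depending only on $\Gamma$, $s$ and $R$, such that
\begin{equation}
|\hat f(\omega)|\le Ce^{-c|\omega|^{1/s}}
\label{decay}
\end{equation}
holds for $f=\tilde g$ and all $\omega$, and for $f=e^{\ii k\tilde g}$ with $k\in\R$ and $|\omega|\ge C|k|$.
\end{lemma}
\begin{proof}
Let $f=e^{\ii k\tilde g}$ and $p\ge1$. The chain rule and \eqref{factorials} give
\[
|f^{(p)}|\le p!\sum_{m=1}^p\ \sum_{p_1+\cdots+p_m=p}\frac{|k|^m}{m!}\,C^p\prod_i(p_i!)^{s-1}\le(2C)^p\max_m|k|^m\Big(\frac{p!}{m!}\Big)^s\le\big(2C\max(|k|,p^s)\big)^p.
\]
Integrating by parts, we obtain $|\hat f(\omega)|\le(C_1\max(|k|,p^s)/|\omega|)^p$. If $|\omega|\ge eC_1|k|$, take $p=\lfloor(|\omega|/eC_1)^{1/s}\rfloor$. Then $|\hat f(\omega)|\le e^{-p}$, which also holds trivially when $p=0$. The same integration by parts applies to $\tilde g$.
\end{proof}

\begin{lemma}
\label{lem:product}
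Let $f_1,\ldots,f_l$ be continuous $2\pi R$-periodic functions such that $f_a$ satisfies \eqref{decay} for $|\omega|>K_a\ge0$. Let $v_1,\ldots,v_l$ be unit vectors, and assume that either they are orthogonal or all $K_a$ vanish. Put
\[
Z=\prod_{a=1}^l\Big(C'+\sum_{|\omega|\le K_a}|\hat f_a(\omega)|\Big),\qquad C'=C\sum_{\omega\in\mathbb Z}e^{-c|\omega|^{1/s}/2}.
\]
Expand $\prod_af_a(v_a\cdot y)$ in the modes $(\omega_1,\ldots,\omega_l)$, and keep those for which
\begin{equation}
\sum_{a:\,|\omega_a|>K_a}|\omega_a|^{1/s}\le T.
\label{cost}
\end{equation}
The resulting sum has type $\big(Z,(\sum_aK_a^2)^{1/2}+T^s\big)$, and the uniform error is at most $Ze^{-cT/2}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ denote the left side of \eqref{cost}. The sum of $e^{c\Sigma/2}\prod_a|\hat f_a(\omega_a)|$ over all modes factorizes and is at most $Z$. This bounds both the coefficients and the error. A mode has frequency $R^{-1}\sum_a\omega_av_a$. The indices with $|\omega_a|\le K_a$ contribute at most $(\sum_aK_a^2)^{1/2}$ to its norm. For a retained mode the other indices contribute at most $T^s$, because $s\ge1$.
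\end{proof}

The last lemma is the standard divided difference construction; see \cite{Pinkus}.

\begin{lemma}
\label{lem:neurons}
Let $\varphi$ be smooth, Lipschitz and not affine, and let $0<\delta\le M$. The real part of a sum of type $(M,K)$ with $n$ terms is within $\delta$ on $\B_1$ of a network \eqref{shallow} with at most $Cn\,(1+K+\log(M/\delta))^2$ neurons, where $C$ is absolute.
\end{lemma}
\begin{proof}
Replace each $e^{\ii k\cdot x}$ by its Taylor polynomial in $k\cdot x$ of degree less than $P=\lceil e^2K+\log(2M/\delta)\rceil$. The total error is at most $M(eK/P)^P\le\delta/2$. Since $\varphi$ is not a polynomial, for each $p\ge1$ there is $\theta_p$ with $\varphi^{(p)}(\theta_p)\ne0$. Uniformly for $|t|\le K$,
\[
t^p=\lim_{h\to0}\frac1{h^p\varphi^{(p)}(\theta_p)}\sum_{i=0}^p(-1)^{p-i}\binom pi\varphi(\theta_p+iht).
\]
Each of the $n$ polynomials can thus be approximated arbitrarily well by a constant and at most $P^2$ neurons.
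\end{proof}

\end{document}
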